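\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\tC}{\widetilde{\mathcal{C}}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

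\begin{document}
\title{LQG Direct Policy Optimization without Nondegeneracy:\\
Uniform Local Rates for Riemannian Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Riemannian gradient descent for linear-quadratic Gaussian (LQG) control under the Krishnaprasad-Martin metric. Kraisler and Mesbahi proved its local linear convergence assuming that the optimal controller is minimal and that the Hessian is nondegenerate modulo coordinate changes. We show that the Hessian assumption follows from minimality, and we remove minimality by adding a vanishing, coordinate-invariant damping term to the metric. In both cases accuracy $\epsilon$ is reached in $\mathrm{poly}(\kappa)\log(1/\epsilon)$ iterations. Here $\kappa$ bounds dimensions, norms, stability of the optimal loop and conditioning of the weights, but not the distance of the optimal controller from non-minimality. The result is local: the initial cost gap must be at most $\sigma^2/\mathrm{poly}(\kappa)$, where $\sigma$ is the smallest nonzero Hankel-type singular value of the optimal controller. For the damped method, the initial controller must also be controllable, with closed-loop poles in a region determined by $\kappa$. An example shows that the order $\sigma^2$ is optimal, and that the Euclidean Hessian can have condition number at least of order $\sigma^{-2}$ in every choice of coordinates.
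\end{abstract}

\section{Introduction}

Direct policy optimization (PO) designs a feedback law by running a local search on its parameters. For the linear-quadratic regulator, gradient dominance gives linear convergence with constants that are polynomial in the problem data \cite{fazel,hu}.

Less is known for the linear-quadratic Gaussian (LQG) problem over dynamic controllers. Its minimal full-order stationary points are globally optimal, but their Hessians can be badly conditioned \cite{tang}, and non-minimal controllers can be high-order saddles \cite{escape}. Zheng and Tang recently showed that all full-order local minima are global \cite{nospurious}, a result that does not give a rate. Global convergence guarantees exist for output estimation \cite{umenberger}, for descent in an infinite-dimensional space of transfer functions \cite{li}, and for history-based policies in discrete time \cite{fallah}. These concern a different problem or a different search space.

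For state-space controllers of fixed order, the closest result we know is due to Kraisler and Mesbahi \cite{km}. They equip the minimal controllers with a closed-loop version of the Krishnaprasad-Martin (KM) metric and prove that Riemannian gradient descent (RGD) converges linearly near the optimal orbit. They assume that the optimal controller $\K^*$ is minimal, and that the kernel of the Hessian at $\K^*$ is the tangent space of the orbit. The first assumption fails for some plants, and the second is supported there by numerical evidence. The rate and the neighborhood are not quantified.

In this paper, we remove both assumptions and quantify the conclusion. Let $n$ be the plant order and $r$ the McMillan degree of $\K^*$. Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the singular values defined in \S\ref{sect:prelim}, and $\kappa$ the conditioning parameter of \S\ref{sect:geometry}. If $r=n$, the unmodified iteration of \cite{km} converges from \textit{every} stabilizing full-order controller with cost gap at most $\sigma_n^2/\mathrm{poly}(\kappa)$. The gap contracts by a factor $1-1/\mathrm{poly}(\kappa)$ per step, however small $\sigma_n$ is, and the Hessian assumption holds automatically (Corollary \ref{cor:min}). For arbitrary $r$ and any controller order $q\ge r$, a damped metric gives the same iteration bound. In that case the initial controller must be controllable, have gap at most $\sigma_r^2/\mathrm{poly}(\kappa)$, and have closed-loop poles that are neither too fast nor too slow (Corollary \ref{cor:all}). Both results follow from Theorem \ref{thm:main}, which also covers nearly non-minimal optima and reduced orders up to an error floor. In \S\ref{sect:example} we show that the order of the basin is optimal, and that the Euclidean Hessian admits no such uniform conditioning.

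Our approach is guided by low-rank matrix estimation. There, scaled gradient steps remove the dependence on the condition number \cite{tong}, and damping handles over-parameterization \cite{precgd,xu}. Geometrically decaying damping is taken from \cite{decay}. The additional difficulty for LQG is that redundant controller states carry poles, which must be kept from drifting. The metric goes back to \cite{kmorig}; see \cite{afsari} for related Gramian metrics. Our main estimate regresses the Kalman filter state on the controller state. This is related to the notion of informativity in \cite{umenberger}, and the resulting orthogonal splitting is a closed-loop analogue of the one used in $H_2$ approximation \cite{poh}.

\section{Preliminaries and Notation}\label{sect:prelim}

The plant is
\begin{equation}\label{plant}
\dot x=Ax+Bu+w,\qquad y=Cx+v,
\end{equation}
with $x\in\bbR^n$, $u\in\bbR^m$, $y\in\bbR^p$. The noises are independent, white and Gaussian, with intensities $W\succeq0$ and $V\succ0$. The cost weights are $Q\succeq0$ and $R\succ0$. As in \cite{km}, the pairs $(A,B)$, $(A,W^{1/2})$ are controllable and $(A,C)$, $(A,Q^{1/2})$ are observable throughout.

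A controller $\dot\xi=A_\K\xi+B_\K y$, $u=C_\K\xi$ of order $q\ge1$, and a tangent vector at it, are written as
\begin{equation*}
\K=\mat{0&C_\K\\B_\K&A_\K},\qquad \bfV=\mat{0&G\\F&E}.
\end{equation*}
The closed-loop matrices are
\begin{equation*}
A_\cl=\mat{A&BC_\K\\B_\K C&A_\K},\qquad
\begin{aligned}B_\cl&=\diag(I,B_\K),\\ C_\cl&=\diag(C,C_\K).\end{aligned}
\end{equation*}
Let $\tC_q\supset\tC_q^{\rm c}\supset\tC_q^{\min}$ be the sets of stabilizing, controllable stabilizing, and minimal stabilizing controllers. The LQG cost $J_q(\K)$ is the stationary mean of $x^\T Qx+u^\T Ru$. It is invariant under the coordinate changes $\calT_S:(A_\K,B_\K,C_\K)\mapsto(SA_\K S^{-1},SB_\K,C_\K S^{-1})$, and $[\K]$ denotes the orbit of $\K$.

For Hurwitz $M$, let $\bbL(M,X)$ be the solution $P$ of $MP+PM^\T+X=0$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The $H_2$ and $L_2$ norms are both denoted by $\|\cdot\|_2$, and the $H_\infty$ norm by $\|\cdot\|_\infty$.

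Let $u=Hx$ be the optimal state feedback and $L$ the Kalman gain. Then $A_H:=A+BH$ and $A_L:=A-LC$ are Hurwitz. The controller $\K^*$ with $(A_\K,B_\K,C_\K)=(A_H-LC,L,H)$ attains the optimal cost $J^*$ over all orders \cite[Ch. 14]{zdg}. Set
\begin{equation*}
Z_*:=\bbL(A_H,LL^\T),\qquad Y_*:=\bbL(A_L^\T,H^\T H).
\end{equation*}
Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the square roots of the eigenvalues of $Y_*Z_*$, and put $\sigma_0:=1$, $\sigma_{n+1}:=0$. The range of $Z_*$ is the reachable subspace of $\K^*$, and $\ker Y_*$ is its unobservable subspace. Hence the number $r$ of nonzero values among $\sigma_1,\dots,\sigma_n$ is the McMillan degree of $\K^*$.

\subsection{The cost gap as a residual}

Attach to a controller the filter
\begin{equation}\label{f1}
\dot{\hat x}=A_L\hat x+Ly+Bu,
\end{equation}
and define $\nu:=y-C\hat x$ and $\rho:=u-H\hat x$. Then also
\begin{equation}\label{f2}
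\dot{\hat x}=A_H\hat x+L\nu+B\rho.
\end{equation}
Regardless of how $y$ is generated, $z=(\hat x,\xi)$ solves
\begin{equation}\label{loop}
\dot z=A_\cl z+\mat{L\\B_\K}\nu,\qquad \rho=\mat{-H&C_\K}z.
\end{equation}
Let $\calE_\K$ be the transfer function of (\ref{loop}). We use the classical separation identity \cite[Ch. 14]{zdg}: for every $\K\in\tC_q$,
\begin{equation}\label{gap}
\eps(\K)^2:=J_q(\K)-J^*=\|R^{1/2}\calE_\K V^{1/2}\|_2^2.
\end{equation}
It follows by completing the square in $u-Hx$, since the innovation $\nu$ is white with intensity $V$ and $x-\hat x$ is orthogonal to the past of $y$. In particular, $\K$ is optimal exactly when it has the transfer function of $\K^*$.

\section{Direct PO for LQG}\label{sect:alg}

Algorithm \ref{alg} is RGD with the Euclidean retraction. The gradient $\nabla^\mu$ is taken in the metric $\|\cdot\|_{\K,\mu}$ defined below, whose domain is $\tC_q^{\rm c}$ if $\mu>0$ and $\tC_q^{\min}$ if $\mu=0$. For $\mu_0=0$ and $q=n$, this is the iteration of \cite{km}.

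\begin{algorithm}
\caption{Damped Riemannian Gradient Descent}\label{alg}
\small
\begin{algorithmic}
\Require $\K_0$, $\mu_0\in[0,1]$, $\theta\in(0,1]$
\For{$t=0,1,2,\dots$}
\State $\K_{t+1}\gets\K_t-\eta_t\nabla^{\mu_t}J_q(\K_t)$
\State $\mu_{t+1}\gets\theta\mu_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The step $\eta_t$ is either constant or found by backtracking. The latter selects the largest $\eta_t\in\{\bar\eta,\bar\eta\beta,\bar\eta\beta^2,\dots\}$ for which $\K_{t+1}$ lies in the domain and
\begin{equation}\label{armijo}
J_q(\K_t)-J_q(\K_{t+1})\ge\gamma\eta_t\|\nabla^{\mu_t}J_q(\K_t)\|_{\K_t,\mu_t}^2.
\end{equation}

\subsection{Damped Krishnaprasad-Martin Metric}

Let $W_c=\bbL(A_\cl,B_\cl B_\cl^\T)$ and $W_o=\bbL(A_\cl^\T,C_\cl^\T C_\cl)$. Denote their lower right $q\times q$ blocks by $Z$ and $Y$, respectively. By the Popov-Belevitch-Hautus test, $W_c\succ0$ if and only if $\K$ is controllable. The number $\xi^\T Y\xi$ is the energy of $(y,u)$ in the free response from $(0,\xi)$, so $Y\succ0$ if and only if $\K$ is observable. Fix $c_1>0$ and $c_2,c_3\ge0$. For $\K\in\tC_q^{\rm c}$, define
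\begin{align}
\|\bfV\|_{\K,\mu}^2:={}&c_1\tr[W_o\bfE W_c\bfE^\T]+c_2\tr[F^\T YF]\notag\\
&+c_3\tr[GZG^\T]\notag\\
&+\mu\tr[Z^{-1}(EZE^\T+FF^\T)],\label{metric}
\end{align}
where $\bfE:=\left[\begin{smallmatrix}0&BG\\FC&E\end{smallmatrix}\right]$. The first three terms form the KM metric of \cite{km}. When $q>r$, they degenerate at every optimal controller, which is the reason for the fourth term.

We require $C$ to have full row rank if $c_2=0$, and $B$ to have full column rank if $c_3=0$. Otherwise the KM form is singular at every controller.

\subsection{Coordinate-invariance of the Damped Metric}

Let $P_1\succ0$ be the optimal cost matrix of the regulator problem for $(A,B)$ with integrand $|Cx|^2+|u|^2$. Every free closed-loop response is admissible for that problem, so
\begin{equation}\label{p1}
W_o\succeq\diag(P_1,0).
\end{equation}

\begin{theorem}
The form (\ref{metric}) is coordinate-invariant. It is a Riemannian metric on $\tC_q^{\rm c}$ if $\mu>0$, and on $\tC_q^{\min}$ if $\mu=0$.
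\end{theorem}
\begin{proof}
Let $\hat S=\diag(I,S)$. Under $\calT_S$, the matrices $W_c$, $W_o$, $\bfE$ become $\hat SW_c\hat S^\T$, $\hat S^{-\T}W_o\hat S^{-1}$, $\hat S\bfE\hat S^{-1}$, and $(E,F,G)$ becomes $(SES^{-1},SF,GS^{-1})$. Each trace in (\ref{metric}) is therefore unchanged. Smoothness is clear.

Suppose $\|\bfV\|_{\K,\mu}=0$. Then $W_o^{1/2}\bfE=0$, so $Y^{1/2}FC=0$ and, by (\ref{p1}), $BG=0$. Also $c_2Y^{1/2}F=0$ and $c_3G=0$. The rank requirements give $G=0$ and $Y^{1/2}F=0$, and then $Y^{1/2}E=0$. If $Y\succ0$ or $\mu>0$, we conclude that $\bfV=0$.
\end{proof}

Algorithm \ref{alg} thus commutes with $\calT_S$, and we may analyze it in any controller coordinates.

\section{Local Geometry of Output-feedback Controllers}\label{sect:geometry}

This section collects the estimates needed in \S\ref{sect:conv}. Fix $\kappa\ge2$ such that:
\begin{enumerate}
\item $n,m,p,q$ and the norms of $A$, $B$, $C$, $H$, $L$, $A_H$, $A_L$, $R^{\pm1}$, $V^{\pm1}$ are at most $\kappa$;
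\item $\|(sI-A_H)^{-1}\|_\infty\le\kappa$ and $\|(sI-A_L)^{-1}\|_\infty\le\kappa$;
\item $c_1^{\pm1},c_2,c_3\le\kappa$, $\;c_2I+CC^\T\succeq\kappa^{-1}I$, and $c_3I+B^\T P_1B\succeq\kappa^{-1}I$.
\end{enumerate}
Such a $\kappa$ always exists, and it can remain bounded as $\sigma_r\to0$ (see \S\ref{sect:example}).

We write $X\lesssim X'$ if $X\le\kappa^aX'$ for an absolute constant $a$, using the Loewner order for symmetric matrices. We write $X\asymp X'$ if both $X\lesssim X'$ and $X'\lesssim X$. The letter $c$ denotes $\kappa^{-a}$ for a sufficiently large absolute constant $a$. Let
\begin{equation*}
\Omega_b:=\{\lambda\in\mathbb{C}:\operatorname{Re}\lambda\le-1/b,\ |\lambda|\le b\}.
\end{equation*}

Call a Hurwitz matrix $M$ of size $\lesssim1$ \textit{regular} if $\|M\|\lesssim1$ and $\|(sI-M)^{-1}\|_\infty\lesssim1$. Its spectrum then lies in some $\Omega_b$ with $b\lesssim1$. Moreover $\|(sI-M)^{-1}\|_2\lesssim1$, because the resolvent has norm at most $2/|s|$ for $|s|\ge2\|M\|$. By a Neumann series, perturbations of norm at most $\frac12\|(sI-M)^{-1}\|_\infty^{-1}$ preserve regularity.

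The familiar triangular form of input-normal pairs shows that their regularity depends only on the poles.

\begin{lemma}\label{lem:normal}
Let $M\in\bbR^{d\times d}$ have spectrum in $\Omega_b$, and let $M+M^\T+NN^\T=0$. Then $\|M\|$ and $\|(sI-M)^{-1}\|_\infty$ are at most $3db$, and $\|N\|_F^2\le2db$. Moreover, any strictly proper $f$ of McMillan degree at most $d$ with poles in $\Omega_b$ satisfies
\begin{equation}\label{nik}
\|f\|_\infty\le\sqrt{2db}\,\|f\|_2.
\end{equation}
\end{lemma}
\begin{proof}
Let $X\in\mathbb{C}^{d\times d}$ have spectral radius at most $b$, with $X+X^*$ semidefinite. Then $\|X+X^*\|_F\le|\tr(X+X^*)|\le2db$. In a Schur basis, $X$ and $X+X^*$ have the same strictly upper triangular part. Hence $\|X\|_F\le3db$.

Apply this to $X=M$, and to $X=(sI-M)^{-1}$ with $s\in i\bbR$, for which $X+X^*=XNN^\T X^*$. This proves the first claims, as well as $\|(sI-M)^{-1}N\|_\infty^2\le2db$. Finally, a minimal input-normal realization $f=C'(sI-M)^{-1}N$ has $\|f\|_2=\|C'\|_F$, which gives (\ref{nik}).
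\end{proof}

Let $\calG_\K$ be the closed-loop map $(w,v)\mapsto(x,u)$. In that loop, $x-\hat x=(sI-A_L)^{-1}(w-Lv)$. So the map $\calG_2:(w,v)\mapsto\nu$ does not depend on $\K$. By (\ref{f2}),
\begin{equation}\label{affine}
\calG_\K=\calG_{\K^*}+\calG_1\calE_\K\calG_2,
\end{equation}
where $\calG_1$ is the map $\rho\mapsto(\hat x,u)$ defined by (\ref{f2}). Here $\|\calG_{\K^*}\|_2$, $\|\calG_1\|_\infty$ and $\|\calG_2\|_\infty$ are $\lesssim1$.

\begin{lemma}\label{lem:ball}
Let $\K_0\in\tC_q^{\rm c}$ have closed-loop poles in $\Omega_{2\kappa}$ and $\eps(\K_0)\le1$. Choose coordinates in which $Z(\K_0)=I$. There is $\delta\asymp1$ such that on
\begin{equation*}
\calB:=\{\K:\|\K-\K_0\|_F\le2\delta\}
\end{equation*}
the matrix $A_\cl$ is regular, $\|\K\|\lesssim1$, $W_c\asymp I$ and $W_o\lesssim I$.
\end{lemma}
\begin{proof}
Consider $\K=\K_0$ first. By (\ref{affine}), $\tr(W_c)_{11}+\|C_\K\|_F^2=\|\calG_\K\|_2^2\lesssim1$. Hence $W_c\lesssim I$. Apply Lemma \ref{lem:normal} to $M=W_c^{-1/2}A_\cl W_c^{1/2}$ and $N=W_c^{-1/2}B_\cl$. It gives $B_\cl B_\cl^\T\lesssim W_c$. Thus $\|B_\K\|\lesssim1$, and $|x|\lesssim|W_c^{1/2}z|$ for all $z=(x,\xi)$. In turn,
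\begin{equation*}
|\xi|=|W_c^{1/2}(0,\xi)|\lesssim|W_c^{1/2}z|+|x|\lesssim|W_c^{1/2}z|.
\end{equation*}
So $W_c\asymp I$, and $A_\cl$ inherits regularity from $M$. This also bounds $A_\K$.

For small $\delta\asymp1$, regularity and the bound on $\K$ persist on $\calB$, and they bound both Gramians from above. By the resolvent identity, $(sI-A_\cl)^{-1}B_\cl$ is Lipschitz in $\K$ for the $H_2$ norm, with constant $\lesssim1$. Hence so is $W_c$, and $W_c\gtrsim I$ on $\calB$ after decreasing $\delta$.
\end{proof}

We keep these coordinates and this ball from now on. Put
\begin{equation*}
|\bfV|_\K^2:=\|Y^{1/2}[F\ E]\|_F^2+\|G\|_F^2.
\end{equation*}

\begin{lemma}\label{lem:norm}
For $\K\in\calB$ and $\mu\ge0$, we have $\|\bfV\|_{\K,\mu}^2\asymp|\bfV|_\K^2+\mu\|[F\ E]\|_F^2$.
\end{lemma}
\begin{proof}
We may replace $W_c$ and $Z$ by identity matrices in (\ref{metric}). The first trace then equals
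\begin{equation*}
\|Y^{1/2}FC\|_F^2+\|X\|_F^2,\qquad X:=W_o^{1/2}\mat{BG\\E}.
\end{equation*}
Since $W_o\lesssim I$, the numbers $\|X\|_F$ and $\|Y^{1/2}E\|_F$ differ by $\lesssim\|G\|_F$. This gives the upper bound. By condition 3) and (\ref{p1}), both $\|Y^{1/2}F\|_F$ and $\|G\|_F$ are $\lesssim\|\bfV\|_{\K,0}$. The same then holds for $\|Y^{1/2}E\|_F$.
\end{proof}

Next we expand the residual. With $\Xi=(sI-A_\cl)^{-1}$, $\hat B=\diag(B,I)$ and $\hat C=\diag(C,I)$, let
\begin{align*}
\Phi_\K&:=\mat{I\\0}+\hat C\,\Xi\mat{L\\B_\K},\qquad \Gamma_\K:=\hat C\,\Xi\hat B,\\
\Psi_\K&:=\mat{I&0}+\mat{-H&C_\K}\Xi\hat B.
\end{align*}
In the loop (\ref{loop}), $\Phi_\K$ maps $\nu$ to $(y,\xi)$. The functions $\Gamma_\K$ and $\Psi_\K$ map additive perturbations of $(u,\dot\xi)$ to $(y,\xi)$ and to $\rho$. All three have $H_\infty$ norm $\lesssim1$ on $\calB$.

Let $\phi_\K$ be the second block row of $\Phi_\K$, and $\psi_\K$ the second block column of $\Psi_\K$. For $\K\in\calB$ and $\xi\in\bbR^q$,
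\begin{equation}\label{frames}
\|\xi^\T\phi_\K\|_2\asymp|\xi|,\qquad\|\psi_\K\xi\|_2\asymp|Y^{1/2}\xi|.
\end{equation}
In the first relation, the upper bound follows from regularity. The lower bound holds because $\phi_\K\calG_2$ has Gramian $Z\asymp I$. For the second, note that $\psi_\K\xi$ is the signal $\rho$ in the free response of (\ref{loop}) from $(0,\xi)$. In that response $\|(y,u)\|_2=|Y^{1/2}\xi|$. Now (\ref{f1}) gives $\|\rho\|_2\lesssim\|(y,u)\|_2$, and (\ref{f2}) gives the converse.

\begin{lemma}\label{lem:expand}
For $\K\in\calB$ and all $\bfV$, $\|\Psi_\K\bfV\Phi_\K\|_2\lesssim|\bfV|_\K$. If also $\K+\bfV\in\calB$, then
\begin{equation*}
\calE_{\K+\bfV}=\calE_\K+\Psi_\K\bfV\Phi_\K+\calN,\quad\|\calN\|_2\lesssim|\bfV|_\K\|\bfV\|_F.
\end{equation*}
\end{lemma}
\begin{proof}
By (\ref{frames}) and (\ref{nik}), $\|\Psi_\K\bfV\|_\infty\lesssim|\bfV|_\K$. The constant part of $\Phi_\K$ contributes $\psi_\K F$ to $\Psi_\K\bfV\Phi_\K$, and the strictly proper part of $\Phi_\K$ has $H_2$ norm $\lesssim1$. This proves the first claim.

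Replacing $\K$ by $\K+\bfV$ amounts to adding $\bfV(y,\xi)$ to $(u,\dot\xi)$. Therefore
\begin{align*}
\calE_{\K+\bfV}&=\calE_\K+\Psi_\K\bfV\Phi_{\K+\bfV},\\
\Phi_{\K+\bfV}&=\Phi_\K+\Gamma_\K\bfV\Phi_{\K+\bfV}.
\end{align*}
So $\calN=\Psi_\K\bfV\Gamma_\K\bfV\Phi_{\K+\bfV}$, and $\|\Gamma_\K\|_2\lesssim1$ gives the bound.
\end{proof}

\subsection{Approximate coordinate changes}

Two minimal realizations of one transfer function are related by a coordinate change. We need a quantitative substitute for this fact that survives the loss of minimality.

Factor $Y_*=O^\T O$ and $Z_*=NN^\T$, with $O\in\bbR^{d\times n}$ of full row rank and $N$ of full column rank. The subspace $\ker O$ is $A_L$-invariant and lies in $\ker H$. Dually, the range of $N$ is $A_H$-invariant and contains that of $L$. So there are matrices $A_o,C_o,A_c,B_c$ with
\begin{equation*}
OA_L=A_oO,\ \ H=C_oO,\ \ A_HN=NA_c,\ \ L=NB_c.
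\end{equation*}
The Lyapunov equations for $Y_*$ and $Z_*$ become
\begin{equation}\label{normal}
A_o+A_o^\T+C_o^\T C_o=0,\quad A_c+A_c^\T+B_cB_c^\T=0.
\end{equation}
The spectra of $A_o$ and $A_c$ lie in $\Omega_\kappa$. By Lemma \ref{lem:normal}, both matrices are regular and $\|C_o\|,\|B_c\|\lesssim1$. Also $\|O\|,\|N\|\lesssim1$.

Set $\bar A:=A_o+OBC_o$, $\bar B:=OL$ and $S_*:=ON$. The nonzero singular values of $S_*$ are $\sigma_1,\dots,\sigma_r$, so all $\sigma_j\lesssim1$. Since $\bar AO=O(A_H-LC)$, we have
\begin{equation}\label{star}
\bar B=S_*B_c,\qquad\bar AS_*=S_*(A_c-B_cCN).
\end{equation}

For $S\in\bbR^{d\times q}$, let $\Delta_\K(S)$ be the triple of defects
\begin{gather*}
\Delta_A=\bar AS-SA_\K,\qquad\Delta_B=\bar B-SB_\K,\\
\Delta_C=C_oS-C_\K,
\end{gather*}
normed by the sum of the Frobenius norms. Along any trajectory of the controller and the filter (\ref{f1}), the error $e:=O\hat x-S\xi$ satisfies
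\begin{equation}\label{error}
\begin{aligned}
\dot e&=A_oe+(\Delta_A-OB\Delta_C)\xi+\Delta_By,\\
\rho&=-C_oe-\Delta_C\xi.
\end{aligned}
\end{equation}
Let $e_\nu$ be the transfer function $\nu\mapsto e$ in the loop (\ref{loop}). Regularity of $A_o$ and the bounds on $\Phi_\K$, $\phi_\K$ show that, for all $\K\in\calB$ and all $S$,
\begin{equation}\label{upper}
\|e_\nu\|_2+\eps(\K)\lesssim\|\Delta_\K(S)\|.
\end{equation}
The key point is that a converse holds with no loss in $\sigma_r$.

\begin{lemma}\label{lem:S}
Let $\K\in\calB$ and $\eps=\eps(\K)$. There is $S$ with $\|\Delta_\K(S)\|\lesssim\eps$. For all $a\in\bbR^d$ and $\xi\in\bbR^q$, it satisfies
\begin{align}
|S^\T a|+\eps|a|&\asymp|S_*^\T a|+\eps|a|,\label{left}\\
|S\xi|+\eps|\xi|&\asymp|Y^{1/2}\xi|+\eps|\xi|.\label{right}
\end{align}
\end{lemma}
\begin{proof}
Let $D:=C(W_c)_{12}Z^{-1}$ and $A_1:=A_\K+B_\K D$. Both have norm $\lesssim1$. The lower right block of the equation for $W_c$ is
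\begin{equation}\label{zeq}
A_1Z+ZA_1^\T+B_\K B_\K^\T=0.
\end{equation}
Let $f^*A_1=\lambda f^*$ with $|f|=1$, and put $\alpha=-\operatorname{Re}\lambda$. By (\ref{zeq}), $|f^*B_\K|^2=2\alpha f^*Zf$, so $\alpha\ge0$. The row vector
\begin{equation*}
[0\ \ f^*](i\operatorname{Im}\lambda\,I-A_\cl)=[-f^*B_\K C\ \ \ \alpha f^*+f^*B_\K D]
\end{equation*}
has norm $\lesssim\alpha+\sqrt\alpha$. Its norm is also $\gtrsim1$, since $A_\cl$ is regular. Thus $\alpha\gtrsim1$. By Lemma \ref{lem:normal} and $Z\asymp I$, the matrix $A_1$ is regular.

Now drive the controller and (\ref{f1}) by $y=D\xi+\omega$, with a new input $\omega$. The state matrix is block triangular with diagonal blocks $A_L$ and $A_1$. Hence the map $U:\omega\mapsto\nu$ has $\|U\|_\infty\lesssim1$. By (\ref{loop}), the map $\omega\mapsto\rho$ is $\calE_\K U$, which has $H_2$ norm $\lesssim\eps$.

Let $X$ be the Gramian of $\omega\mapsto(O\hat x,\xi)$. By (\ref{zeq}), $X_{22}=Z$. Choose $S:=X_{12}Z^{-1}$, so that $(e,\xi)$ has a block diagonal Gramian $\diag(X_e,Z)$. By (\ref{error}),
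\begin{equation*}
\dot e=A_oe+D'\xi+\Delta_B\omega,\qquad\dot\xi=A_1\xi+B_\K\omega,
\end{equation*}
where $D':=\Delta_A-OB\Delta_C+\Delta_BD$. Two blocks of the associated Lyapunov equation read
\begin{gather*}
A_oX_e+X_eA_o^\T+\Delta_B\Delta_B^\T=0,\\
D'Z+\Delta_BB_\K^\T=0.
\end{gather*}
The trace of the first, with (\ref{normal}), gives $\tr(C_oX_eC_o^\T)=\|\Delta_B\|_F^2$. Consequently,
\begin{equation*}
\|\calE_\K U\|_2^2=\|\Delta_B\|_F^2+\|\Delta_CZ^{1/2}\|_F^2.
\end{equation*}
So $\|\Delta_B\|,\|\Delta_C\|\lesssim\eps$. The second block gives $\|D'\|\lesssim\eps$, and hence $\|\Delta_A\|\lesssim\eps$.

We return to the loop (\ref{loop}). By (\ref{f2}),
\begin{equation*}
S\phi_\K+e_\nu=O(sI-A_H)^{-1}(L+B\calE_\K).
\end{equation*}
The Gramian of $O(sI-A_H)^{-1}L$ is $S_*S_*^\T$. By (\ref{upper}), $\|a^\T S\phi_\K\|_2$ therefore differs from $|S_*^\T a|$ by $\lesssim\eps|a|$. With (\ref{frames}), this is (\ref{left}).

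In the free response from $(0,\xi)$, we have $e(0)=-S\xi$. By (\ref{error}), $\rho$ equals $C_o\exp(A_ot)S\xi$ up to a signal of $L_2$ norm $\lesssim\eps|\xi|$. The former has $L_2$ norm $|S\xi|$ by (\ref{normal}). With (\ref{frames}), this is (\ref{right}).
\end{proof}

\section{Convergence Analysis}\label{sect:conv}

We now state the main result, which places no minimality or Hessian condition on $\K^*$. Write $\eps_t^2=J_q(\K_t)-J^*$. Backtracking is run with $\gamma\in[1/\kappa,1/2]$, $\beta\in[1/\kappa,1)$ and $\bar\eta\ge1/\kappa$.

\begin{theorem}\label{thm:main}
There are $\ell$ and $\Lambda$, both powers of $\kappa$ with absolute exponents, with the following property. Let $0\le k\le\min\{q,r\}$, $\mu_0\in[0,1]$ and $1-\frac1{12\Lambda}\le\theta\le1$. Let $\K_0\in\tC_q^{\rm c}$ have closed-loop poles in $\Omega_{2\kappa}$, and suppose that
\begin{equation*}
\eps_0^2\le\sigma_k^2/\Lambda.
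\end{equation*}
If $k<q$, suppose also that $\mu_0>0$ and $\eps_0^2\le\mu_0/\Lambda$. Run Algorithm \ref{alg} with $\eta_t=1/\ell$ or with backtracking. As long as $\eps_t^2>\Lambda\sigma_{k+1}^2$, the iterate $\K_{t+1}$ is well-defined and stabilizing, and
\begin{equation}\label{rate}
\eps_{t+1}^2\le\Big(1-\frac{\sigma_k^2}{\Lambda(\sigma_k^2+\mu_t)}\Big)\eps_t^2.
\end{equation}
If $k=r$, then (\ref{rate}) holds for all $t$, and $\K_t$ converges R-linearly to a globally optimal controller.
\end{theorem}

The first consequence concerns the undamped method of \cite{km}.

\begin{corollary}\label{cor:min}
Let $\K^*$ be minimal, $q=n$ and $\mu_0=0$. After enlarging the exponents of $\ell$ and $\Lambda$, every $\K_0\in\tC_n$ with $\eps_0^2\le\sigma_n^2/\Lambda$ is minimal, and its iterates satisfy $[\K_t]\to[\K^*]$ and
\begin{equation*}
\eps_t^2\le(1-1/\Lambda)^t\eps_0^2.
\end{equation*}
Moreover, $\ker\Hess J_n(\K^*)$ is the tangent space of $[\K^*]$, and the Riemannian Hessian at $[\K^*]$ on the quotient manifold has all eigenvalues $\asymp1$.
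\end{corollary}

The second covers non-minimal optima and over-parameterized controllers. Its parameters do not involve $r$, $\sigma_r$ or $J^*$.

\begin{corollary}\label{cor:all}
Let $q\ge r$, $\mu_0=1$ and $\theta=1-\frac1{12\Lambda}$. Let $\K_0\in\tC_q^{\rm c}$ have closed-loop poles in $\Omega_{2\kappa}$ and $\eps_0^2\le\min\{1,\sigma_r^2\}/\Lambda$. Then $\K_t$ converges to an optimal controller, and $\eps_t^2\le\theta^t$ for all $t$. The set of such $\K_0$ always contains a neighborhood of an optimal controller.
\end{corollary}

The case $k<r$ is useful when $\sigma_{k+1}\ll\sigma_k$, for instance near a plant with non-minimal $\K^*$. The basin is then governed by $\sigma_k$, and the gap decreases to $\Lambda\sigma_{k+1}^2$.

The proof has three steps. We construct a short straight step to a nearly optimal controller, deduce gradient dominance and sufficient decrease, and show that the iterates have small total length. Throughout, $0\le k\le\min\{q,r\}$.

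\begin{lemma}\label{lem:step}
Let $\K\in\calB$ and $\eps=\eps(\K)\le c\sigma_k$.

(a) If $k=q$, then $Y\gtrsim\sigma_k^2I$. In particular, $\K$ is minimal.

(b) If $\|\K-\K_0\|_F\le\delta$ and $\sigma_{k+1}\le\eps$, there is $\bfV$ with $\K+\bfV\in\calB$ and
\begin{equation*}
|\bfV|_\K\lesssim\eps,\quad\|\bfV\|_F\lesssim\eps/\sigma_k,\quad\eps(\K+\bfV)\lesssim\sigma_{k+1}.
\end{equation*}
\end{lemma}
\begin{proof}
Take $S$ from Lemma \ref{lem:S}. Let $\Pi$ be the orthogonal projector onto $k$ leading left singular vectors of $S_*$. Put $\Pi_\perp=I-\Pi$ and $S_k=\Pi S$. Since $c$ is small, (\ref{left}) gives
\begin{equation}\label{top}
|S^\T a|\asymp|S_*^\T a|\ge\sigma_k|a|\quad\text{whenever }\Pi a=a.
\end{equation}
Thus $S_k$ has rank $k$, and its pseudoinverse satisfies $S_kS_k^\dagger=\Pi$ and $\|S_k^\dagger\|\lesssim1/\sigma_k$. If $k=q$, then $|S\xi|\ge|S_k\xi|\gtrsim\sigma_k|\xi|$, and (a) follows from (\ref{right}).

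For (b), relation (\ref{left}) gives $\|S-S_k\|\lesssim\sigma_{k+1}+\eps\lesssim\eps$. So the defects $(\Delta_A,\Delta_B,\Delta_C)=\Delta_\K(S_k)$ have norm $\lesssim\eps$. Define $\bfV$ by
\begin{equation*}
E=S_k^\dagger\Delta_A,\qquad F=S_k^\dagger\Delta_B,\qquad G=\Delta_C.
\end{equation*}
Then $\|\bfV\|_F\lesssim\eps/\sigma_k\le c$, and so $\K+\bfV\in\calB$. By (\ref{right}), $|Y^{1/2}\xi|\lesssim|S_k\xi|+\eps|\xi|$. Hence $\|Y^{1/2}S_k^\dagger\|\lesssim1$ and $|\bfV|_\K\lesssim\eps$.

By construction,
\begin{equation*}
\Delta_{\K+\bfV}(S_k)=(\Pi_\perp\bar A\Pi S,\ \Pi_\perp\bar B,\ 0).
\end{equation*}
Since $\|\Pi_\perp S_*\|=\sigma_{k+1}$, the identities (\ref{star}) show that $\Pi_\perp\bar B$ and $\Pi_\perp\bar AS_*$ have norm $\lesssim\sigma_{k+1}$. The same follows for $\Pi_\perp\bar A\Pi S_*=\Pi_\perp\bar AS_*-\Pi_\perp\bar A\Pi_\perp S_*$, and then for $\Pi_\perp\bar A\Pi S$ by (\ref{top}). Now apply (\ref{upper}) at $\K+\bfV$.
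\end{proof}

For $\mu\in[0,1]$, set
\begin{equation*}
h:=\sqrt{1+\mu/\sigma_k^2},\qquad
\tau:=\begin{cases}\sqrt{\mu+\sigma_k^2},&k=q,\\ \sqrt\mu,&k<q.\end{cases}
\end{equation*}

\begin{lemma}\label{lem:pl}
Let $\|\K-\K_0\|_F\le\delta$, $\tau>0$ and $\eps=\eps(\K)\le c\min\{\sigma_k,\tau\}$. Write $g=\|\nabla^\mu J_q(\K)\|_{\K,\mu}$. There is a fixed power $\ell\geq1$ of $\kappa$ such that:

(a) $\|\bfV\|_F\lesssim\|\bfV\|_{\K,\mu}/\tau$ for all $\bfV$;

(b) if $\sigma_{k+1}\le c\eps$, then $g\gtrsim\eps/h$;

(c) for $0<\eta\le1/\ell$, the point $\K^+=\K-\eta\nabla^\mu J_q(\K)$ lies in $\calB$ and in the domain of the metric, and $J_q(\K^+)\le J_q(\K)-\eta g^2/2$.
\end{lemma}
\begin{proof}
Part (a) follows from Lemmas \ref{lem:norm} and \ref{lem:step}(a), since $\tau\lesssim1$. Let $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ be the weighted inner product and norm in (\ref{gap}), so that $\|\cdot\|_*\asymp\|\cdot\|_2$. By Lemma \ref{lem:expand},
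\begin{equation}\label{dJ}
dJ_q|_\K(\bfV)=2\langle\calE_\K,\Psi_\K\bfV\Phi_\K\rangle_*.
\end{equation}

For (b), assume $\eps>0$ and take $\bfV$ from Lemma \ref{lem:step}(b). Then
\begin{align*}
\|\calE_\K+\Psi_\K\bfV\Phi_\K\|_*&=\|\calE_{\K+\bfV}-\calN\|_*\\
&\lesssim\sigma_{k+1}+\eps^2/\sigma_k\le2c\eps.
\end{align*}
For small $c$, the left side is at most $\eps/2$. So $dJ_q|_\K(\bfV)\le-\eps^2$. Lemma \ref{lem:norm} gives $\|\bfV\|_{\K,\mu}\lesssim h\eps$, and (b) follows by Cauchy-Schwarz.

For (c), equation (\ref{dJ}) with Lemmas \ref{lem:norm} and \ref{lem:expand} gives $g\lesssim\eps$. For $\eta\le1$, the step $\bfV=\K^+-\K$ therefore has $\|\bfV\|_F\lesssim\eps/\tau\le c$, so $\K^+\in\calB$. Furthermore,
\begin{align*}
&J_q(\K^+)-J_q(\K)-dJ_q|_\K(\bfV)\\
&\quad=2\langle\calE_\K,\calN\rangle_*+\|\Psi_\K\bfV\Phi_\K+\calN\|_*^2\\
&\quad\lesssim\eps|\bfV|_\K\|\bfV\|_F+|\bfV|_\K^2\lesssim\|\bfV\|_{\K,\mu}^2.
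\end{align*}
Take $\ell/2$ at least as large as the implied constant. This gives the decrease. The controller $\K^+$ is controllable because it lies in $\calB$. If $\mu=0$, then $k=q$, and $\K^+$ is minimal by Lemma \ref{lem:step}(a).
\end{proof}

It remains to keep the iterates near $\K_0$. We adapt the finite-length argument of \L{}ojasiewicz \cite{ama} to a metric that degenerates over time.

\noindent\textit{Proof of Theorem \ref{thm:main}:}
For large $\Lambda$ we have $\eps_0\le1$, so Lemma \ref{lem:ball} applies. Let $g_t,h_t,\tau_t$ be the quantities above at $(\K_t,\mu_t)$. Put $\zeta_t=\sigma_k$ if $k=q$, and $\zeta_t=\min\{\sigma_k,\sqrt{\mu_t}\}$ otherwise. Then
\begin{equation*}
\zeta_t\le\min\{\sigma_k,\tau_t\},\quad\frac{h_t}{\tau_t}\le\frac{\sqrt2}{\zeta_t},\quad\theta\zeta_t\le\zeta_{t+1}\le\zeta_t.
\end{equation*}
Let $\chi_t:=\eps_t/\zeta_t$. By hypothesis, $\chi_0\le\Lambda^{-1/2}$. We show by induction that, as long as $\eps_t^2>\Lambda\sigma_{k+1}^2$,
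\begin{equation}\label{length}
\|\K_{t+1}-\K_t\|_F\le C_1(\chi_t-\chi_{t+1}),
\end{equation}
where $C_1\lesssim1$ does not depend on $\Lambda$. We take $\Lambda^{-1/2}\le\min\{c,\delta/C_1\}$.

Suppose (\ref{length}) holds at all times before $t$. Then $\chi_t\le\chi_0\le c$ and $\|\K_t-\K_0\|_F\le C_1\chi_0\le\delta$. Also $\sigma_{k+1}\le c\eps_t$. Hence all of Lemma \ref{lem:pl} applies. By part (c), both step rules satisfy (\ref{armijo}) with $\gamma\ge1/\kappa$ and $\eta_t\ge1/(\kappa\ell)$. By part (b),
\begin{equation*}
\eps_t^2-\eps_{t+1}^2\ge\gamma\eta_tg_t^2\gtrsim\eps_t^2/h_t^2,
\end{equation*}
which is (\ref{rate}) for large $\Lambda$. The same two inequalities give
\begin{equation*}
\eta_tg_t\le\frac{2\eps_t(\eps_t-\eps_{t+1})}{\gamma g_t}\lesssim h_t(\eps_t-\eps_{t+1}).
\end{equation*}
By part (a), $\|\K_{t+1}-\K_t\|_F\lesssim(\eps_t-\eps_{t+1})/\zeta_t$. So (\ref{length}) will follow from
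\begin{equation}\label{chi}
\chi_t-\chi_{t+1}\ge\frac{\eps_t-\eps_{t+1}}{2\zeta_t}.
\end{equation}
This is clear if $\zeta_{t+1}=\zeta_t$. Otherwise $\mu_{t+1}<\sigma_k^2$, so $\mu_t\le2\sigma_k^2$. Then (\ref{rate}) yields $\eps_t-\eps_{t+1}\ge\eps_t/(6\Lambda)\ge2(1-\theta)\eps_t$. In particular $\eps_{t+1}\le\theta\eps_t$, and
\begin{align*}
\zeta_t\chi_{t+1}\le\eps_{t+1}/\theta&\le\eps_{t+1}+(1-\theta)\eps_t\\
&\le\eps_{t+1}+\tfrac12(\eps_t-\eps_{t+1}).
\end{align*}
This is (\ref{chi}), and the induction is complete.

Now let $k=r$, so that $\sigma_{k+1}=0$. If some $\eps_t$ vanishes, the iteration stays at an optimum. Otherwise, (\ref{rate}) and (\ref{chi}) give $\chi_{t+1}\le(1-\frac1{4\Lambda h_0^2})\chi_t$ for all $t$. By (\ref{length}), $\K_t$ converges to some $\K_\infty\in\calB$ with $\|\K_t-\K_\infty\|_F\le C_1\chi_t$. By continuity, $\eps(\K_\infty)=0$.\hfill$\blacksquare$

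\noindent\textit{Proof of Corollary \ref{cor:all}:}
Apply Theorem \ref{thm:main} with $k=r$. We have $\eps_0^2\le1$. If $\mu_{t+1}\ge\sigma_r^2$, then $\eps_{t+1}^2\le\eps_0^2\le\sigma_r^2\le\theta^{t+1}$. Otherwise $\mu_t\le2\sigma_r^2$, and (\ref{rate}) gives $\eps_{t+1}^2\le\theta\eps_t^2$. The bound follows by induction.

For the last claim, take a minimal realization of $\K^*$. By the Kalman decomposition, its closed-loop poles are among those of $\K^*$, and so lie in $\Omega_\kappa$. Append $q-r$ decoupled scalar modes, with nonzero rows in $B_\K$ and zero columns in $C_\K$. Choose their poles in $[-2,-1]$, distinct from each other and from those of the realization. The resulting controller is controllable and optimal, and its closed-loop poles are interior to $\Omega_{2\kappa}$.\hfill$\blacksquare$

For Corollary \ref{cor:min}, we must show that a small cost gap already confines the poles. We read them off two Hankel-type matrices, in the spirit of the Ho-Kalman algorithm \cite{ho}.

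\begin{lemma}\label{lem:poles}
Let $q=r=n$. If $\K\in\tC_n$ and $\eps(\K)\le c\sigma_n$, then $\K$ is controllable and its closed-loop poles lie in $\Omega_b$ with $b\lesssim1$.
\end{lemma}
\begin{proof}
Apply Lemmas \ref{lem:ball} and \ref{lem:step}(a) at $\K_0=\K^*$. At this controller, $W_c\asymp I$ and $Y\gtrsim\sigma_n^2I$. Let $W'\succ0$ be the observability Gramian of its closed loop for the output $(x,u)$. We have $W_o\lesssim W'\lesssim I$. Lemma \ref{lem:normal}, applied to the transposed output-normal pair, gives $\diag(I,0)\lesssim W'$. So for $z=(x,\xi)$ we have $|x|\lesssim|W'^{1/2}z|$, and then
\begin{equation*}
\sigma_n|\xi|\lesssim|W'^{1/2}(0,\xi)|\lesssim|W'^{1/2}z|.
\end{equation*}
Hence $W'\gtrsim\sigma_n^2I$. Thus $\calG_{\K^*}$ has a realization $(A',B',C')$ of order $2n$ with observability Gramian $I$ and controllability Gramian $X\gtrsim\sigma_n^2I$. By Lemma \ref{lem:normal}, $A'$ is regular and $\|C'\|\lesssim1$.

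Let $\varphi(t)=B'^\T e^{A'^\T t}X^{-1/2}$, so that $\|\varphi\|_2^2=2n$. For a stable impulse response $f$, put $\tilde f(t)=\int_0^\infty f(t+t')\varphi(t')\,dt'$ and
\begin{equation*}
M_j(f)=\int_0^\infty e^{A'^\T t}C'^\T\tilde f^{(j)}(t)\,dt,\qquad j=0,1.
\end{equation*}
By Parseval's identity and (\ref{nik}) applied to the transform of $\varphi$, we have $\|\tilde f\|_2\lesssim\|f\|_2$. Also $\|\tilde f(0)\|\lesssim\|f\|_2$. Integration by parts gives $M_1=-C'^\T\tilde f(0)-A'^\T M_0$. So both linear maps satisfy $\|M_j(f)\|\lesssim\|f\|_2$.

For the impulse response of $\calG_{\K^*}$, we get $M_0=X^{1/2}$ and $M_1=A'X^{1/2}$. For that of $\calG_\K$, equation (\ref{affine}) then gives
\begin{equation*}
\|M_0-X^{1/2}\|+\|M_1-A'M_0\|\lesssim\eps(\K).
\end{equation*}
Therefore $\|M_0^{-1}\|\lesssim1/\sigma_n$ and $\|M_1M_0^{-1}-A'\|\lesssim c$. So $M_1M_0^{-1}$ is regular.

On the other hand, $M_j=U_1A_\cl^jU_2$ with square matrices $U_1$ and $U_2=\int_0^\infty e^{A_\cl t}B_\cl\varphi(t)\,dt$, where $A_\cl,B_\cl$ belong to $\K$. Both factors are invertible. Hence $(A_\cl,B_\cl)$ is controllable, and $A_\cl$ is similar to $M_1M_0^{-1}$.
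\end{proof}

\noindent\textit{Proof of Corollary \ref{cor:min}:}
By Lemma \ref{lem:poles}, Theorem \ref{thm:main} applies with $k=q=n$ once $\kappa$ is replaced by a fixed power of itself. Lemma \ref{lem:step}(a) gives minimality. The limit is an $n$th-order realization of the transfer function of $\K^*$, so it lies in $[\K^*]$.

For the Hessian, take $\K_0=\K^*$. Tangent vectors of the orbit lie in the kernel, since the orbit consists of minimizers. Conversely, let $\bfV$ lie in the kernel. Then $\eps(\K^*+t\bfV)=O(t^2)$ by Lemma \ref{lem:expand}. Lemma \ref{lem:step}(b) supplies an optimal controller $\K^*+t\bfV+O(t^2)$, which must equal $\calT_{S_t}(\K^*)$ for some $S_t$. Comparing controllability matrices gives $S_t=I+tS'+O(t^2)$ for a fixed $S'$. Thus $\bfV$ is tangent to the orbit.

Finally, let $\bfV$ be a unit eigenvector of the Hessian relative to the KM metric, with eigenvalue $\lambda>0$. These eigenvalues are those of the Hessian on the quotient. Along $\K^*+t\bfV$, the gap is $\lambda t^2/2+O(t^3)$ and the squared gradient norm is $\lambda^2t^2+O(t^3)$. Lemma \ref{lem:pl}(b) gives $\lambda\gtrsim1$. Lemmas \ref{lem:norm} and \ref{lem:expand} give $\lambda\lesssim1$.\hfill$\blacksquare$

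\section{An Example and Lower Bounds}\label{sect:example}

We now test the size of the basin and compare with ordinary gradient descent (GD). For $0<\alpha\le1/2$, take $n=m=p=q=2$ and
\begin{gather*}
A=-I,\quad B=C=R=V=I,\\
W=3I,\quad Q=\diag(3,\alpha^2+2\alpha).
\end{gather*}
The Riccati equations give $H=-\diag(1,\alpha)$ and $L=I$. So $A_H=-\diag(2,1+\alpha)$ and $A_L=-2I$. For fixed metric weights, $\kappa$ can be chosen independent of $\alpha$. However,
\begin{equation*}
\sigma_1^2=\frac1{16},\qquad\sigma_2^2=\frac{\alpha^2}{8(1+\alpha)}\in\Big[\frac{\alpha^2}{12},\frac{\alpha^2}8\Big].
\end{equation*}

\begin{proposition}
For this family, the following hold.

(a) There is a minimal $\K_0$, with closed-loop poles in $\Omega_4$ and $\eps_0^2\le7\sigma_2^2$, from which Algorithm \ref{alg} has $\eps_t^2\ge4\sigma_2^2$ as long as it is defined. This holds for all steps and all damping parameters.

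(b) At every point of $[\K^*]$, the ratio of the largest to the smallest nonzero eigenvalue of the Euclidean Hessian is at least $1/(128\sigma_2^2)$.
\end{proposition}
\begin{proof}
(a) Let $D=\diag(1,-1)$. The linear involution $(A_\K,B_\K,C_\K)\mapsto(A_\K,B_\K D,DC_\K)$ conjugates $A_\cl$, $W_c$ and $W_o$ by $\diag(D,I)$. It therefore preserves the cost and (\ref{metric}), and the iteration preserves its fixed subspace. Controllers in that subspace leave the second channel uncontrolled. Their gap is at least $\|\alpha/(s+1)\|_2^2=\alpha^2/2\ge4\sigma_2^2$. Take
\begin{equation*}
A_\K=\mat{-3&0\\0&-1},\ B_\K=\mat{1&0\\1&0},\ C_\K=\mat{-1&b\\0&0}.
\end{equation*}
For $b=0$, the closed-loop poles are $-2,-2,-1,-1$, and the gap is $\alpha^2/2\le6\sigma_2^2$. A small $b\ne0$ gives the required minimal controller.

(b) At $\K^*$, the Hessian form in a direction with $F=0$ and $G=0$ is
\begin{equation*}
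2\|H(sI-A_L)^{-1}E(sI-A_H)^{-1}L\|_2^2.
\end{equation*}
Recall that $\|\frac1{(s+a)(s+b)}\|_2^2=\frac1{2ab(a+b)}$. Thus the form is at least $1/16$ for $E=I$, and at most $\alpha^2/6\le2\sigma_2^2$ for $E=\diag(0,1)$. At $\calT_S(\K^*)$, the same values are attained by $E=I$ and $E=S\diag(0,1)S^{-1}$.

The first direction shows that the largest eigenvalue is at least $1/32$. By Corollary \ref{cor:min}, the $E$-block of any kernel vector is a commutator, and so has trace zero. The second direction has trace one, so its squared distance from the kernel is at least $1/2$. The smallest nonzero eigenvalue is therefore at most $4\sigma_2^2$.
\end{proof}

By (a), the dependence of the basin on $\sigma_n$ in Corollary \ref{cor:min} cannot be improved. By (b), for any constant step at which linearized GD is stable, some mode transverse to the orbit contracts by a factor no smaller than $1-256\sigma_2^2$. Ill-conditioned LQG Hessians were already exhibited in \cite{tang}. Part (b) shows that no choice of coordinates repairs this example, whereas the KM metric gives a rate independent of $\alpha$.

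\section{Conclusion and Future Directions}

When the LQG controller is minimal, RGD under the KM metric needs no Hessian assumption. Its local rate does not deteriorate near non-minimal optima, and its basin contains a sublevel set of optimal order in $\sigma_n$. A vanishing damping term extends the rate to every plant and every order $q\ge r$, for controllable initial controllers with small cost gap and suitably located poles. The guarantees are local, and we have not optimized the powers of $\kappa$. We leave open whether the undamped method with a line search converges linearly when $\K^*$ is non-minimal, and whether the rates persist when gradients and Gramians are estimated from data.

\begin{thebibliography}{99}

\bibitem{fazel} M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \textit{Proc. ICML}, 2018.

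\bibitem{hu} B.~Hu, K.~Zhang, N.~Li, M.~Mesbahi, M.~Fazel, and T.~Ba\c{s}ar, ``Toward a theoretical foundation of policy optimization for learning control policies,'' \textit{Annu. Rev. Control Robot. Auton. Syst.}, vol.~6, 2023.

\bibitem{tang} Y.~Tang, Y.~Zheng, and N.~Li, ``Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control,'' \textit{Math. Program.}, 2023; arXiv:2102.04393.

\bibitem{escape} Y.~Zheng, Y.~Sun, M.~Fazel, and N.~Li, ``Escaping high-order saddles in policy optimization for linear quadratic Gaussian (LQG) control,'' arXiv:2204.00912, 2022.

\bibitem{nospurious} Y.~Zheng and Y.~Tang, ``No spurious local minima in full-order linear quadratic Gaussian control,'' arXiv:2609.32875, 2026.

\bibitem{umenberger} J.~Umenberger, M.~Simchowitz, J.~C. Perdomo, K.~Zhang, and R.~Tedrake, ``Globally convergent policy search over dynamic filters for output estimation,'' arXiv:2202.11659, 2022.

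\bibitem{li} H.~Li, X.~Li, Y.-H. Ni, and X.~Zhang, ``Policy optimization in the linear quadratic Gaussian problem: A frequency domain perspective,'' arXiv:2508.17252, 2025.

\bibitem{fallah} K.~Fallah, L.~F. Toso, and J.~Anderson, ``On the gradient domination of the LQG problem,'' arXiv:2507.09026, 2025.

\bibitem{km} S.~Kraisler and M.~Mesbahi, ``Output-feedback synthesis orbit geometry: Quotient manifolds and LQG direct policy optimization,'' arXiv:2403.17157, 2024.

\bibitem{tong} T.~Tong, C.~Ma, and Y.~Chi, ``Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent,'' \textit{J. Mach. Learn. Res.}, vol.~22, 2021.

\bibitem{precgd} G.~Zhang, S.~Fattahi, and R.~Y. Zhang, ``Preconditioned gradient descent for over-parameterized nonconvex matrix factorization,'' in \textit{Proc. NeurIPS}, 2021; arXiv:2504.09708.

\bibitem{xu} X.~Xu, Y.~Shen, Y.~Chi, and C.~Ma, ``The power of preconditioning in overparameterized low-rank matrix sensing,'' arXiv:2302.01186, 2023.

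\bibitem{decay} G.~Zhang, H.-M. Chiu, and R.~Y. Zhang, ``Fast and accurate estimation of low-rank matrices from noisy measurements via preconditioned non-convex gradient descent,'' arXiv:2305.17224, 2023.

\bibitem{kmorig} P.~S. Krishnaprasad and C.~F. Martin, ``On families of systems and deformations,'' \textit{Int. J. Control}, vol.~38, 1983.

\bibitem{afsari} B.~Afsari and R.~Vidal, ``Bundle reduction and the alignment distance on spaces of state-space LTI systems,'' \textit{IEEE Trans. Autom. Control}, vol.~62, 2017.

\bibitem{poh} R.~Peeters, M.~Olivi, and B.~Hanzon, ``On a recursive state-space method for discrete-time $H_2$-approximation,'' in \textit{Proc. MTNS}, 2002.

\bibitem{zdg} K.~Zhou, J.~C. Doyle, and K.~Glover, \textit{Robust and Optimal Control}. Prentice Hall, 1996.

\bibitem{ama} P.-A. Absil, R.~Mahony, and B.~Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \textit{SIAM J. Optim.}, vol.~16, 2005.

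\bibitem{ho} B.~L. Ho and R.~E. Kalman, ``Effective construction of linear state-variable models from input/output functions,'' \textit{Regelungstechnik}, vol.~14, 1966.

\end{thebibliography}
\end{document}
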